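# The Univariate Marginal Distribution Algorithm Finds Planted Maximum Cuts Down to the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Univariate Marginal Distribution Algorithm (UMDA) stores one probability per bit and discards all correlations. Its runtime is mainly understood on benchmarks where single bits carry a fitness signal. Max-Cut and Ising spin glasses give no such signal, since every solution is exactly as good as its complement.

We prove that on such problems the UMDA implicitly runs a power iteration on the hidden interaction matrix, started by its own sampling noise. Consider planted Max-Cut or a planted spin glass with logarithmic degree, anywhere above the information-theoretic threshold for recovery. For $\mu\ge n^{1/2+\delta}$ and constant selective pressure, the standard UMDA finds the optimum with high probability in $O(\lambda\sqrt{n\log n})$ evaluations. Thus $n^{1+\delta+o(1)}$ evaluations suffice for every $\delta>0$. No black-box algorithm achieves a lower threshold or an exponent below one. The UMDA also solves all satisfiable instances on expanders of odd logarithmic degree in polynomial time, including instances on which the (1+1) EA needs $n^{\Omega(\log n)}$ evaluations.

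## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly samples from a probabilistic model and refits the model to the best samples. In the UMDA [25] the model is a product distribution, fitted to the best $\mu$ of $\lambda$ samples. A basic question is what such a model can achieve when the difficulty of a problem lies in the dependencies between its variables.

Runtime analysis of EDAs began with Droste's study of the compact GA on linear functions [12]. Dang, Lehre and Nguyen [7] combined the level-based theorem with anti-concentration to analyse the UMDA on LeadingOnes, BinVal and OneMax. For $\mu=\Omega(\sqrt n\log n)$ they proved the bound $O(\lambda\sqrt n)$ on OneMax, as did Witt [32] independently. Krejca and Witt [18] gave a matching lower bound for constant selective pressure. Doerr and Zheng [11] determined how fast sampling noise, or *genetic drift*, moves a marginal.

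Further work treats Jump functions [16, 8], deceptive blocks [19, 9], and a cross-entropy algorithm on simple travelling salesman instances [33]. Doerr and Krejca [10] showed that a univariate model cannot represent the many optima of a function that rewards equal pairs of bits. Max-Cut has long been an experimental application of univariate EDAs [27], and Ising models on rings and trees are established benchmarks for genetic algorithms [13, 29]. However, we know of no published runtime guarantee for the UMDA on a frustrated Ising model, or for Max-Cut on random graphs.

The level-based method does not apply directly to these problems. It requires good parents to produce good offspring, whereas a population split evenly between an optimum and its complement produces the uniform distribution. Moreover, the initial model is a fixed point of the expected update.

This paper refines the anti-concentration argument of [7] into a local expansion of the response to selection. Let $m$ be the vector of centred marginals and $J$ the interaction matrix. Near $m=0$, a generation multiplies $m$ by approximately $\mathrm{Id}+\kappa J$, for a scalar $\kappa>0$. Genetic drift supplies a random starting vector, and selection amplifies its component along the top eigenvector. For $\mu=n^{1/2+\delta}$ with small $\delta$, this works although every pairwise correlation among the parents is far below its sampling error. Table 1 lists the resulting bounds.

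**Table 1.** Number of fitness evaluations. The earlier bounds hold in expectation, and the new ones with high probability.

| Problem | Algorithm | Constraints | Runtime |
|---|---|---|---|
| LeadingOnes, BinVal | UMDA | $\mu=\Omega(\log n)$ | $O(n\lambda\log\lambda+n^2)$ [7] |
| OneMax | UMDA | $\mu=\Omega(\sqrt n\log n)$ | $O(\lambda\sqrt n)$ [7, 32] |
| Planted Max-Cut, planted spin glass | UMDA | $\mu\ge n^{1/2+\delta}$, above the threshold | $O(\lambda\sqrt{n\log n})$ [Thm. 12] |
| Satisfiable expanders | UMDA | $\mu$ a large enough polynomial | $O(\lambda\sqrt{n\log n})$ [Thm. 10] |
| | (1+1) EA | worst case | $n^{\Omega(\log n)}$ [Thm. 11] |

*Related work on planted problems:* The recovery thresholds are due to [2, 23] and [1, 14]. They are attained by algorithms that read the graph, including semidefinite programming [14], spectral rounding [3] and power methods [31]. The UMDA only compares fitness values. The Metropolis algorithm and hill-climbing were analysed for planted bisection in [17, 5], away from the sharp threshold. Liu et al. [21] showed that Glauber dynamics can imitate a spectral method and reach constant correlation with the planted solution in polynomial time.

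Several ideas come from elsewhere. The leading term of our expansion is the classical response to selection [24]. Mean-field annealing is known to leave its symmetric state along an extreme eigenvector [26], and related statements have been proved for gradient descent [6, 28]. We also use Tikhomirov's characteristic-function method [30] and the leave-one-out technique of [3, 6].

Section 2 defines the problems and the algorithm. Section 3 analyses selection. Section 4 treats expanders, and Section 5 proves the main theorem. Section 6 concludes, and auxiliary proofs are in the Appendix.

## 2 Preliminaries

We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, where the $o(1)$ is deterministic and uniform over indices, times and models. A term whose absolute value or maximum norm is $\lesssim Y$ is written $\tilde O(Y)$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Products and functions of vectors are taken entrywise. The average entry of $v$ is $\bar v$, and $\mathbf 1$ is the all-ones vector. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms, so $\|A\|_\infty\le\sqrt n\|A\|_2$.

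### 2.1 The Problems

Search points are vectors $x\in\{-1,1\}^n$.

**Definition 1.** Let $J$ be a symmetric matrix with zero diagonal and entries in $\{-1,0,1\}$. Its non-zero entries form a graph with $M$ edges, maximum degree $\Delta$ and diagonal degree matrix $D$. The *Ising function*
$$f(x)=\tfrac M2+\tfrac14x^\top Jx$$
counts the edges with $x_ix_j=J_{ij}$. It is *satisfiable* if its maximum is $M$.

If all non-zero entries are $-1$, then $f$ is the size of a cut. Fix constants $\alpha>0$ and $\varepsilon\in[0,1/2)$, and put $p=\alpha\ln n/n$.

**Definition 2 (planted Max-Cut).** For even $n$, draw $z\in\{-1,1\}^n$ uniformly subject to $\bar z=0$. Independently for each pair, set $J_{ij}=-1$ with probability $2p(1-\varepsilon)$ if $z_i\ne z_j$, and with probability $2p\varepsilon$ if $z_i=z_j$. Otherwise set $J_{ij}=0$.

**Definition 3 (planted spin glass).** Draw $z\in\{-1,1\}^n$ uniformly. Independently for each pair, set $J_{ij}$ to $z_iz_j$, $-z_iz_j$ or $0$ with probabilities $p(1-\varepsilon)$, $p\varepsilon$ and $1-p$.

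These are the disassortative stochastic block model and the censored block model. In both, $\pm z$ can be recovered from $J$ w.h.p. if
$$\alpha\left(\sqrt{1-\varepsilon}-\sqrt\varepsilon\right)^2>1. \tag{1}$$
If the left side is less than one, no algorithm does so, whatever its running time [23, 14].

### 2.2 The Algorithm

We describe the marginals $p_t$ by $m_t=2p_t-\mathbf 1$. The margins are the usual $1/n$ and $1-1/n$.

> **Algorithm 1 (UMDA with margins).** Set $m_0=0$. For $t=0,1,\dots$:
> 1. Sample $\lambda$ independent points from the product distribution with mean $m_t$.
> 2. Select the $\mu$ fittest as parents, breaking ties uniformly at random.
> 3. Let $m_{t+1}$ be their average, with each entry clipped to $[-1+2/n,\,1-2/n]$.

The algorithm is invariant under sign changes of coordinates. We may therefore replace $J_{ij}$ by $z_iz_jJ_{ij}$, which moves any given point $z$ to $\mathbf 1$.

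We work under two assumptions.

- **(A1)** $\Delta=O(\log n)$, $M=\Omega(n\log n)$, and at least $n/4$ vertices have odd degree.
- **(A2)** $n^{1/2+\delta}\le\mu\le n^{O(1)}$ for a constant $\delta>0$, and $\gamma:=\mu/\lambda$ is bounded away from $0$ and $1$.

The first will be verified for our instances. In the second we may take $\delta\le1/10$. All times considered are at most $T:=\sqrt n\ln^2n$. The scale of genetic drift over this period is
$$a:=n^{1/4}/\sqrt\mu\le n^{-\delta/2}.$$

To break ties, rank the offspring by $f(x)+U$, with independent $U$ uniform on $(0,1)$. Let $\theta_t$ be the $(\mu+1)$-st largest score. For a fresh offspring, let $A_t$ be the event $f(x)+U>\theta_t$, and let $\gamma_t$ be its probability.

Whatever the past, $\gamma_t$ is distributed as the $(\mu+1)$-st smallest of $\lambda$ uniform variables. By Chernoff's bound, w.h.p. $|\gamma_t-\gamma|\le n^{-1/4}$ for all $t\le T$. We condition on such a sequence $(\gamma_t)$. Then $m_t$ determines $A_t$ up to a null set, and the parents are $\mu$ independent samples from $q_t$, the law of $x$ given $A_t$. Before clipping,
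$$m_{t+1}=m_t+d_t+\zeta_t,\qquad d_t=\operatorname{Cov}(x,1_{A_t})/\gamma_t,$$
where $\zeta_t$ is the average of the $\mu$ centred parents.

The law $q_t$ has density $O(1)$ with respect to the product distribution. Hence, given the past, $\langle w,\zeta_t\rangle$ is centred and sub-Gaussian with variance proxy $O(\|w\|_2^2/\mu)$. For predictable vectors $w_s$ with $\|w_s\|_2\lesssim1$, it follows that with probability $1-n^{-\omega(1)}$,
$$\|\zeta_t\|_\infty\lesssim\mu^{-1/2}\quad\text{and}\quad\Big|\sum_{s<t}\langle w_s,\zeta_s\rangle\Big|\lesssim a\qquad(t\le T). \tag{2}$$
We use (2) for only polynomially many sequences $(w_s)$.

### 2.3 Two Known Bounds

**Theorem 4 (Baldi and Rinott [4]).** Let $N$ centred random variables, bounded in absolute value by $B$, have a dependency graph of maximum degree at most $d\ge1$. If their sum has variance $\sigma^2$, the standardised sum is within $O\big((Nd^2B^3/\sigma^3)^{1/2}\big)$ of the standard normal in Kolmogorov distance.

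**Theorem 5 (Lei and Rinaldo [20, Theorem 5.2]).** Let $A$ be the adjacency matrix of a random graph with independent edges, each of probability $O(\log n/n)$. Then w.h.p. $\|A-\mathbb EA\|_2=O(\sqrt{\log n})$.

## 3 The Response to Selection

Assume (A1) and (A2) throughout this section.

### 3.1 One generation

We omit the index $t$ and put $v=1-m^2$. Then $f-\mathbb Ef=f_1+f_2$, where
$$f_1=\tfrac12\sum_i(Jm)_i(x_i-m_i),\qquad f_2=\tfrac12\sum_{i<j}J_{ij}(x_i-m_i)(x_j-m_j).$$
Thus
$$\sigma^2:=\operatorname{Var}f=\tfrac14\sum_iv_i(Jm)_i^2+\tfrac14\sum_{i<j}J_{ij}^2v_iv_j. \tag{3}$$
Let $I_\gamma$ be the standard normal density at its upper $\gamma$-quantile, divided by $\gamma$.

**Lemma 6.** Suppose that $\|m\|_\infty\le1-\eta$ for a constant $\eta>0$.

(a) There are scalars $\kappa=(1+O(n^{-1/9}))I_\gamma/(2\sigma)$ and $\kappa'=\tilde O(1/n)$ such that
$$d=\kappa(1-m^2)Jm+\kappa'(J^2-D)m+\tilde O\big(n^{-1}\|m\|_\infty^3+n^{-3/2}\|m\|_\infty+an^{-2}\big).$$

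(b) $\operatorname{Cov}_q(x_i,x_j)=v_i1_{i=j}+\tilde O(n^{-1/2})$.

(c) If $\|m\|_\infty\le n^{-\Omega(1)}$ and $u$ is a unit vector with $\|u\|_\infty\lesssim n^{-1/2}$, then $\operatorname{Var}_q\langle u,x\rangle=1+o(1)$.

The error in (a) must shrink with $m$. A Berry–Esseen error would exceed the signal that we need to follow.

*Proof.* **Step 1: Smoothness.** Let $\chi(\xi)=\mathbb Ee^{\mathrm i\xi f}$. Lemma 17 in the Appendix gives, for each fixed $j\ge0$,
$$\int_{-\pi}^\pi|\xi|^j|\chi(\xi)|\,d\xi\lesssim n^{-(j+1)/2}, \tag{4}$$
also after conditioning on at most $\sqrt n$ coordinates. By Fourier inversion, the point probabilities of $f$ are $\tilde O(n^{-1/2})$, and consecutive ones differ by $\tilde O(1/n)$.

Theorem 4 gives a normal approximation to $f$ with error $\tilde O(n^{-1/4})$. Averaging over $\lceil n^{3/8}\rceil$ consecutive values shows that $\Pr(f=k)$ equals the corresponding normal density up to $\tilde O(n^{-5/8})$. Also $(\theta-\mathbb Ef)/\sigma$ is within $\tilde O(n^{-1/4})$ of the upper $\gamma$-quantile. Hence
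$$\Pr(f=k)=(1+O(n^{-1/9}))\gamma I_\gamma/\sigma\qquad\text{for }|k-\theta|\le1. \tag{5}$$

**Step 2: Expansion around a vertex.** Fix $i$ and a constant integer $K\ge3$ with $n^{-K/2}\le an^{-2}$. Let $S_j$ be the ball of radius $j$ about $i$, so $|S_K|\lesssim1$. Obtain $x^{(j)}$ from $x$ by resampling the coordinates in $S_j$, independently for each $j$. Define
$$Y_j=f(x^{(j)})-f(x),\qquad \psi_0=x_i,\qquad \psi_{j+1}=\psi_j\,\mathbb E[1-e^{\mathrm i\xi Y_j}\mid x].$$
By induction, $\psi_j$ depends only on the coordinates in $S_j$. It is therefore independent of $x^{(j)}$, and
$$\mathbb E[\psi_je^{\mathrm i\xi f}]=\chi(\xi)\,\mathbb E\psi_j+\mathbb E[\psi_{j+1}e^{\mathrm i\xi f}].$$
Iterating gives
$$\operatorname{Cov}(x_i,e^{\mathrm i\xi f})=\chi(\xi)\sum_{j=1}^{K-1}\mathbb E\Big[x_i\prod_{l<j}(1-e^{\mathrm i\xi Y_l})\Big]+\mathbb E[\psi_Ke^{\mathrm i\xi f}], \tag{6}$$
where $|Y_l|\lesssim1$ and $|\psi_K|\lesssim|\xi|^K$.

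Each expression inside the sum depends on $\tilde O(1)$ independent signs and is odd under flipping all of them. An odd function of $N$ signs that is bounded by $B$ has expectation at most $NB\|m\|_\infty$ in absolute value, by comparison with uniform signs. Apply this to the Taylor remainder in $\xi$. The sum in (6) becomes
$$k_1\mathrm i\xi+k_2(\mathrm i\xi)^2+\tilde O(|\xi|^3\|m\|_\infty).$$
Comparing derivatives of (6) at zero, and using $\mathbb E(x_i-m_i)^3=-2m_iv_i$, we find
$$k_1=\operatorname{Cov}(x_i,f)=\tfrac12v_i(Jm)_i,$$
$$k_2=\tfrac12\mathbb E[(x_i-m_i)(f_1+f_2)^2]=\frac{v_i}4\Big(\sum_jJ_{ij}v_j(Jm)_j-m_i\sum_jJ_{ij}^2v_j-m_i(Jm)_i^2\Big).$$
In particular $k_2=\frac14((J^2-D)m)_i+\tilde O(\|m\|_\infty^3)$.

**Step 3: Inversion.** For integer $k$,
$$\operatorname{Cov}(x_i,1_{f\ge k})=\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Cov}(x_i,e^{\mathrm i\xi f})\,e^{-\mathrm i\xi k}}{1-e^{-\mathrm i\xi}}\,d\xi.$$
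Insert (6) and use (4). The coefficient of $k_1$ is $\Pr(f=k)+\tilde O(1/n)$, and that of $k_2$ is $\tilde O(1/n)$. Both are real and independent of $i$.

The Taylor remainder contributes $\tilde O(n^{-3/2}\|m\|_\infty)$. The last term of (6) contributes $\tilde O(n^{-K/2})$, by Lemma 17 with $S=S_K$. Finally, $\Pr(A\mid x)$ is a convex combination of $1_{f\ge\lfloor\theta\rfloor}$ and $1_{f\ge\lfloor\theta\rfloor+1}$. With (5), this proves (a).

**Step 4: Second moments.** Changing $x_i$ and $x_j$ changes $f$ by at most $2\Delta$. By the conditional form of Step 1, $\Pr(A\mid x_i,x_j)=\Pr(A)+\tilde O(n^{-1/2})$. This proves (b).

For (c), put $X=\langle u,x-m\rangle$. Its variance is $1-o(1)$, and $|\operatorname{Cov}(X,f)|\le\sqrt n\Delta\|m\|_\infty=o(\sigma)$. Theorem 4, applied to linear combinations, shows that $X$ and $(f-\mathbb Ef)/\sigma$ converge jointly to independent standard normals. So $X$ is asymptotically standard normal given $A$. Its fourth moment is bounded, so its variance converges too. ∎

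Put $\kappa_*=I_\gamma/\sqrt M$. By (3),
$$|\kappa/\kappa_*-1|\lesssim n^{-1/9}+\|m\|_\infty^2. \tag{7}$$
On the event (2), no clipping occurs in a generation with $\|m_t\|_\infty\le1-\eta$.

### 3.2 Three phases of a run

The first lemma shows that sampling noise starts the growth of an unstable direction.

**Lemma 7.** Let $u$ be a unit vector with $\|u\|_\infty\lesssim n^{-1/2}$, and put $y_t=\langle u,m_t\rangle$. Fix $\beta=\Theta(\sqrt{\log n/n})$ and $t_0=\Theta(\log n/\beta)$, and put $\Gamma_t=e^{\beta t}$. Let $\tau$ be a stopping time such that, for $t<\tau$,
$$\|m_t\|_\infty\le n^{-\Omega(1)},\qquad\langle u,d_t\rangle=\beta_ty_t+E_t,\qquad|\beta_t/\beta-1|\le n^{-\Omega(1)},$$
with $\beta_t$ determined by $m_t$. Suppose that w.h.p. $\sum_{t<\tau\wedge t_0}|E_t|/\Gamma_t\le an^{-\Omega(1)}$.

Then w.h.p. $|y_t|\lesssim a\Gamma_t$ for all $t\le\tau\wedge t_0$, and either $\tau<t_0$ or $|y_{t_0}|\gtrsim a\Gamma_{t_0}$.

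*Proof.* From time $\tau$ on, replace $\beta_t$ by $\beta$ and $\langle u,\zeta_t\rangle$ by independent $N(0,1/\mu)$ variables. Put
$$\Pi_t=\prod_{s<t}(1+\beta_s)=(1+o(1))\Gamma_t,\qquad N_t=\sum_{s<t}\langle u,\zeta_s\rangle/\Pi_{s+1}.$$
W.h.p., $|y_t/\Pi_t-N_t|\le an^{-\Omega(1)}$ for all $t\le\tau\wedge t_0$.

By Lemma 6(c), the martingale $N$ has predictable variation $(1+o(1))V$ at time $t_0$, where $V=1/(2\beta\mu)=a^2n^{o(1)}$. The fourth moments of its increments sum to $O(1/(\beta\mu^2))=o(V^2)$. The martingale central limit theorem [15, Corollary 3.1] shows that $N_{t_0}/\sqrt V$ is asymptotically standard normal. Hence w.h.p. $|N_{t_0}|\ge\sqrt V/\ln n$. Doob's inequality gives $\max_{t\le t_0}|N_t|\le\sqrt V\ln n$ w.h.p. ∎

In the second phase we use the coordinates $h_t=\operatorname{artanh}m_t$.

**Lemma 8.** Fix $t_0$ and a constant $\eta>0$. W.h.p., for every $t\in[t_0,T]$ such that $\|m_s\|_\infty\le1-\eta$ for $t_0\le s<t$,
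$$h_t=h_{t_0}+\sum_{s=t_0}^{t-1}\kappa_sJm_s+Z_t,\qquad\|Z_t\|_\infty\lesssim a+n^{-\delta}\max_{t_0\le s<t}\|h_s\|_\infty.$$

*Proof.* By Lemma 6 and (2), $\|m_{s+1}-m_s\|_\infty^2\lesssim n^{-1/2-\delta}$ and $\|m_{s+1}\|_\infty\lesssim\|m_s\|_\infty+a$. Also $\operatorname{artanh}''(y)=O(|y|)$ on the relevant interval. Taylor's formula and Lemma 6(a) give
$$h_{s+1}-h_s=\kappa_sJm_s+\zeta_s/(1-m_s^2)+\tilde O\big(n^{-1/2-\delta}(\|m_s\|_\infty+a)\big).$$
Sum over $s$ and apply (2). ∎

The last phase resembles a run on OneMax.

**Lemma 9.** Suppose that every row sum of $J$ is at least $c_0\ln n$, for a constant $c_0>0$. There is a constant $\eta>0$ with the following property. If all entries of $m_t$ are at least $1-\eta$ at a stopping time $t\le T/2$, then w.h.p. $\mathbf 1$ is sampled within $O(\sqrt n)$ further generations.

*Proof.* Suppose that all $m_i\ge1-2\eta$. For small $\eta$, every $(Jm)_i$ is positive and $\Theta(\log n)$. The event $(Jx)_i<0$ requires $(c_0/2)\ln n$ neighbours of $i$ to equal $-1$. Its probability is at most $2^\Delta\eta^{(c_0/2)\ln n}\le n^{-3}$. Outside this event, raising $x_i$ does not decrease $f$, so $d_i\ge-O(n^{-3})$.

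Apply (2) to each coordinate since it was last clipped, or since the start of the phase. It follows that all entries stay above $1-2\eta$ until time $T$.

Let $R=\sum_i(1-m_i)$ and suppose $R\ge1$. Then
$$\mathbb Ef_1^2=\Theta(R\log^2n),\qquad\mathbb Ef_1^4=O(R^2\log^4n),\qquad\mathbb Ef_2^2=O(R\log n).$$
Hölder's inequality gives $\mathbb E|f_1|=\Omega(\sqrt R\log n)$, and the same bound follows for $\mathbb E|f-\mathbb Ef|$. Since $f\ge\lfloor\theta\rfloor$ on $A$ and $f\le\lfloor\theta\rfloor$ off $A$,
$$\mathbb E_qf-\mathbb Ef\ge(1-\gamma_t)\,\mathbb E|f-\lfloor\theta\rfloor|\ge\tfrac12(1-\gamma_t)\,\mathbb E|f-\mathbb Ef|.$$
Subtracting $\mathbb E_qf_2=O(\sqrt{R\log n})$ gives $\sum_i(Jm)_id_i=2\mathbb E_qf_1=\Omega(\sqrt R\log n)$. As $d_i\ge-O(n^{-3})$, we get $\sum_id_i\ge c\sqrt R$ for a constant $c>0$.

Clipping adds at most $2$ to $R$, and $\sum_i\zeta_i$ has variance $O(R/\mu)$. If $R$ exceeds a suitable constant, Chebyshev's inequality shows that it falls by at least $c\sqrt R/2$, except with probability $O(1/\mu)$. Since $\sqrt n/\mu=o(1)$, w.h.p. $R=O(1)$ within $O(\sqrt n)$ generations. At that point each of the $\lambda$ independent offspring of Algorithm 1 equals $\mathbf 1$ with probability at least $e^{-R}=\Omega(1)$. ∎

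## 4 Runtime of the UMDA on Expanders

We begin with a worst-case result, in which a large population makes the first phase essentially linear. The exponent of $\mu$ is not optimised.

**Theorem 10.** Fix $\rho\in(0,1)$. Let $f$ be a satisfiable Ising function on a $\Delta$-regular graph, where $\Delta=\Theta(\log n)$ is odd and the second largest adjacency eigenvalue is at most $\rho\Delta$. If (A2) holds and $\mu\ge n^{6+5/(1-\rho)}$, then w.h.p. the UMDA finds an optimum in $O(\lambda\sqrt{n\log n})$ evaluations.

*Proof.* Assumption (A1) holds. After sign changes, $J$ is the adjacency matrix. Put $u=\mathbf 1/\sqrt n$, $\beta=\kappa_*\Delta$, $k=3/(2(1-\rho))$ and $t_0=\lceil k\ln n/\beta\rceil$.

**Step 1: Alignment.** Let $\tau$ be the first time that $\|m_t\|_\infty>an^{k+1}$. The bound on $\mu$ gives $(an^{k+1})^3\le an^{-2}$. So for $t<\tau$, Lemma 6 yields
$$m_{t+1}=Q_tm_t+\zeta_t+e_t,\qquad Q_t=\mathrm{Id}+\kappa_tJ+\kappa_t'(J^2-\Delta\,\mathrm{Id}),$$
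with $\|e_t\|_\infty\lesssim n^{-3/2}\|m_t\|_\infty+an^{-2}$.

By (7), for $s\le t\le\tau\wedge t_0$ the product $Q_{t-1}\cdots Q_s$ has $\infty$-norm $O(\Gamma_t/\Gamma_s)$. It preserves $u^\perp$, where its $2$-norm is $O(\Gamma_t^\rho)$. Since $\sum_s\|\zeta_s\|_\infty\lesssim an^{1/4}$, unrolling the recursion gives
$$\|m_t\|_\infty\lesssim an^{1/4}\Gamma_t,\qquad\sum_{s<t}\|e_s\|_\infty/\Gamma_s\lesssim an^{-3/4}.$$
Thus w.h.p. $\tau>t_0$. Lemma 7 with $E_t=\langle u,e_t\rangle$ gives $g_{t_0}:=|\bar m_{t_0}|\gtrsim an^{k-1/2}$. By symmetry, assume $\bar m_{t_0}>0$. Unrolling the recursion on $u^\perp$ gives
$$\|m_{t_0}-g_{t_0}\mathbf 1\|_\infty\lesssim an^{3/4+\rho k}+an^{k-3/4}\lesssim n^{-1/4}g_{t_0}.$$
The same bound holds for $h_{t_0}$.

**Step 2: Growth.** Fix a large constant $G$. Put $g_{t+1}=g_t+\kappa_t\Delta\tanh g_t$ and $w_t=\|h_t-g_t\mathbf 1\|_\infty$. Stop when $g_t\ge G$ or $w_t>g_t/2$.

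Until then, (3) gives $\sigma_t=O(\sqrt{n\log n}+g_t\sqrt n\log n)$. So $g_t$ doubles in $O(\sqrt{n/\log n}+g_t\sqrt n)$ generations. Summing over $O(\log n)$ doublings, we stop within $O(\sqrt{n\log n})$ generations. Moreover $\sum\kappa_s\Delta=O(\log n)$ and $\sum\kappa_s\Delta g_s^2=O(1)$. The latter implies $\prod_{j=s}^{t-1}(1+\kappa_j\Delta)=O(g_t/g_s)$.

Lemma 8 gives $w_t\le\tilde O(n^{-\delta}g_t)+\sum_{s=t_0}^{t-1}\kappa_s\Delta w_s$. By Gronwall's inequality, $w_t\lesssim n^{-\delta}g_t$. We therefore stop with $g_t\ge G$ and all entries of $h_t$ at least $G/2$.

**Step 3: Finishing.** For sufficiently large $G$, Lemma 9 applies. ∎

The (1+1) EA cannot match this guarantee. It starts from a uniform point, flips each bit independently with probability $1/n$, and keeps the result unless it is worse.

**Theorem 11.** For infinitely many $n$ there is an instance as in Theorem 10, with $\rho=0.9$, on which the (1+1) EA w.h.p. needs $n^{\Omega(\log n)}$ evaluations.

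*Proof.* Let $\ell$ be large and even, and put $k=4\ell$. Repeated 2-lifts of $K_{\ell,\ell}$ give an $\ell$-regular graph on $2\ell\cdot2^{50k}$ vertices with second eigenvalue at most $2\sqrt\ell$ [22]. Take its Cartesian product with the clique $K_k$, and set $J_{ij}=1$ on all edges. The degree is $5\ell-1$, the second eigenvalue is at most $4\ell-1+2\sqrt\ell$, and $34k\le\ln n=O(k)$.

Within $n^{k/4}$ steps, w.h.p. no mutation flips more than $k/2$ bits of one clique or more than $\ln^2n$ bits in total. We may therefore treat such mutations as rejected.

Let $X_t$ count the cliques that have been entirely $+1$ since the start. W.h.p. $X_0\ge n^{0.97}$. Call a step *large* if it raises $f$ by at least $\ell$, and let $p_t$ be the conditional probability that the next step is large. The number $L_t$ of large steps so far is at most $M/\ell\le5n/2$.

Suppose an accepted mutation flips a non-empty subset $S$ of a counted clique. Omitting these flips would improve the offspring by at least $|S|(k-|S|-\ell)\ge\ell$, and so would give a large step. That mutation is $(n-1)^{|S|}$ times as likely. Hence each counted clique is lost with probability at most
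$$p_t\sum_{j\ge1}\binom kj(n-1)^{-j}\le2kp_t/n.$$
While $X_t\ge\sqrt n$, we have $X_t/X_{t+1}\le1+2(X_t-X_{t+1})/X_t$. It follows that $(1-4k/n)^{L_t}/X_t$ is a supermartingale until $X_t<\sqrt n$. Its numerator is at least $e^{-11k}$. So $X_t$ ever drops below $\sqrt n$ with probability at most $e^{11k}\sqrt n/X_0=o(1)$.

The same holds for cliques that are entirely $-1$. Thus w.h.p. neither optimum $\pm\mathbf 1$ is reached. ∎

## 5 Runtime of the UMDA on Planted Instances

**Theorem 12.** Consider planted Max-Cut or the planted spin glass with parameters satisfying (1). Let $n^{1/2+\delta}\le\mu\le n^{O(1)}$ for a constant $\delta>0$, and let $\mu/\lambda$ be bounded away from $0$ and $1$. Then w.h.p. over the instance and the run, $\pm z$ are the only optima, and the UMDA with margins samples one of them within $O(\lambda\sqrt{n\log n})$ evaluations.

An evaluation reveals $O(\log n)$ bits, while $\pm z$ has entropy $n-O(\log n)$. By Fano's inequality, every black-box algorithm therefore needs $\Omega(n/\log n)$ evaluations. With $\lambda=2\mu=2\lceil n^{1/2+\delta}\rceil$, the UMDA is within a factor $n^{\delta+o(1)}$ of this bound.

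Fix $z$ and replace $J_{ij}$ by $z_iz_jJ_{ij}$. Put $r=\alpha(1-2\varepsilon)\ln n$. Let $W=zz^\top/((1-2\varepsilon)n)$ for Max-Cut and $W=0$ for the spin glass. In both cases $W\mathbf 1=0$. Define $B$ by
$$J/r=\mathbf 1\mathbf 1^\top/n-W+B. \tag{8}$$
Let $\nu$ be the largest eigenvalue of $J$, with unit eigenvector $u$ and $\bar u\ge0$. Put
$$\beta=\kappa_*\nu,\qquad P=\mathrm{Id}-uu^\top,\qquad Q=\mathrm{Id}+\kappa_*J.$$
The next lemma is proved in the Appendix.

**Lemma 13.** There are a constant $c_0>0$ and a number $\varrho=O(1/\sqrt{\log n})$ such that w.h.p.:

(a) (A1) holds and all row sums of $J$ are at least $c_0\ln n$.

(b) $\|B\|_2\le\varrho$ and $\|B\|_\infty=O(1)$.

(c) $\nu=(1+o(1))r$, $\|u-\mathbf 1/\sqrt n\|_2=o(1)$ and $\|u\|_\infty\lesssim n^{-1/2}$.

(d) $\|Q^lP\|_\infty\lesssim1$ for $0\le l\le\ln n/\beta$.

(e) The only optima are $\pm\mathbf 1$.

### 5.1 Breaking the symmetry

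Fix an instance satisfying Lemma 13. With $y_t$ and $\Gamma_t$ as in Lemma 7, put
$$c=\delta/4,\qquad b=an^c\le n^{-c},\qquad t_0=\lceil(1+c)\ln n/(2\beta)\rceil.$$
Let $\tau$ be the first time that $\|m_t\|_\infty>b$ or $|y_t|>b\Gamma_t$.

Initially the signal $y_t$ has order about $a$. A worst-case bound on the accumulated cubic terms in its recursion has order $\sqrt n\,b^3$, which can be much larger. We show that these terms cancel.

A *$k$-form* is a polynomial $\Phi(m)=\sum\phi_{i_1\dots i_k}m_{i_1}\cdots m_{i_k}$ such that, whenever one of the $k$ indices is fixed, the sum of $|\phi|$ over the others is at most one. Let $k$ be constant and $\|m\|_\infty\lesssim b$. Then each first partial derivative of $\Phi$ is $\tilde O(b^{k-1})$, and
$$\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\Phi(m)|\lesssim nb^{k-j}. \tag{9}$$

**Lemma 14.** For every fixed odd $k$, every deterministic $k$-form $\Phi$ and all $t\le t_0$,
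$$\mathbb E\big[|\Phi(m_t)|1_{t<\tau}\big]\lesssim\sqrt n\,b^k\Gamma_t.$$

*Proof.* Let $X_k$ be the supremum, over $\Phi$ and $t$, of the left side divided by $\sqrt n\,b^k\Gamma_t$. Put $X_{-1}=0$. We prove that
$$X_k\lesssim1+n^{-2c}(X_{k-2}+X_k+X_{k+2}). \tag{10}$$
Trivially $X_j\le\sqrt n$ for all $j$. Iterating (10) $\lceil1/c\rceil$ times therefore gives $X_k\lesssim1$.

**Step 1: Telescoping.** For $t<\tau$ we have $\|m_t-Pm_t\|_\infty\lesssim b\Gamma_t/\sqrt n$ and $\|Pm_t\|_\infty\lesssim b$. By (9), replacing $\Phi(m_t)$ by $\Phi(Pm_t)$ costs $\tilde O(\sqrt n\,b^k\Gamma_t)$.

Define $\Psi_s(m)=\Phi(Q^{t-s}Pm)$. The matrix $Q^{t-s}P$ is symmetric, so by Lemma 13(d), $\Psi_s$ is $\tilde O(1)$ times a $k$-form. On the event $t<\tau$ no clipping has occurred, and
$$\Phi(Pm_t)=\sum_{s<t}1_{s<\tau}\big(\Psi_{s+1}(m_s+d_s+\zeta_s)-\Psi_{s+1}(Qm_s)\big). \tag{11}$$
We bound the expected absolute value of the right side. Fix $s<\tau$, condition on the past, and drop the indices.

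**Step 2: Conditional means.** Mixed moments of $\zeta$ of order $j$ are $O(\mu^{-\lceil j/2\rceil})$, and
$$1/\mu=a^2/\sqrt n=n^{-1/2-2c}b^2.$$
By (9), the terms of order $j\ge3$ in $\zeta$ contribute $\tilde O(b^k)$ to the Taylor expansion about $m+d$. Both $d$ and $\kappa_*Jm$ are $\tilde O(b/\sqrt n)$. Expanding about $m$ and using Lemma 6(a,b), we obtain
$$\begin{aligned}\mathbb E\Psi(m+d+\zeta)-\Psi(Qm)={}&(\kappa-\kappa_*)\langle\nabla\Psi(m),Jm\rangle-\kappa\langle\nabla\Psi(m),m^2Jm\rangle\\&+\frac1{2\mu}\sum_i(1-m_i^2)\,\partial_i^2\Psi(m)+\tilde O(b^k).\end{aligned}$$
Up to factors $\tilde O(1)$, the two inner products are deterministic forms of degrees $k$ and $k+2$. The sum splits into forms of degrees $k-2$ and $k$, and vanishes for $k=1$. No constant term arises, because $k$ is odd.

By (7), each of $|\kappa-\kappa_*|$, $\kappa b^2$ and $1/(\mu b^2)$ is $\tilde O(n^{-1/2-2c})$. There are $\tilde O(\sqrt n)$ generations. So the conditional means in (11) have expected absolute sum
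$$\lesssim\sqrt n\,b^k\Gamma_t\big(1+n^{-2c}(X_{k-2}+X_k+X_{k+2})\big).$$

**Step 3: Fluctuations.** In the average of the parents, replace one parent $x$ by its expectation, and call the result $m'$. It is independent of $x$, and $\|m'\|_\infty\lesssim b$ except with probability $n^{-\omega(1)}$. Restoring $x$ changes $\Psi$ by
$$\langle\nabla\Psi(m'),x-\mathbb E_qx\rangle/\mu+\tilde O(nb^{k-2}/\mu^2).$$
We have $\operatorname{Var}_q\langle w,x\rangle=O(\|w\|_2^2)$ and $n/\mu^2=a^4\le b^2$. So this change has second moment $\tilde O(nb^{2k-2}/\mu^2)$.

By the Efron–Stein inequality, each summand of (11) has conditional variance $\tilde O(nb^{2k-2}/\mu)=\tilde O(\sqrt n\,b^{2k})$. The martingale part of (11) therefore has second moment $\tilde O(nb^{2k})$. This proves (10). ∎

**Lemma 15.** Put $g_{t_0}=|y_{t_0}|/\sqrt n$. W.h.p. $g_{t_0}=an^{c/2+o(1)}$ and, after a global sign change if necessary,
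$$\|h_{t_0}\|_\infty\lesssim g_{t_0},\qquad\|h_{t_0}-g_{t_0}\mathbf 1\|_2=o(g_{t_0}\sqrt n).$$

*Proof.* For $t<\tau$, Lemma 6 gives $\langle u,d_t\rangle=\kappa_t\nu y_t+E_t$, where
$$E_t=-\kappa_t\langle u,m_t^2Jm_t\rangle+\kappa_t'\langle u,(J^2-D)m_t\rangle+\tilde O(b^3/\sqrt n+b/n).$$
The inner products are $\tilde O(n^{-1/2})$ times a 3-form and a 1-form. By Lemma 14,
$$\mathbb E\sum_{t<\tau\wedge t_0}|E_t|/\Gamma_t\lesssim b^3+b/\sqrt n\le2an^{-c}.$$
Markov's inequality and (7) show that Lemma 7 applies.

For $t\le\tau\wedge t_0$, on the event (2),
$$Pm_t=\sum_{s<t}Q^{t-1-s}P\,(\zeta_s+d_s-\kappa_*Jm_s).$$
Here $\|d_s-\kappa_*Jm_s\|_\infty\lesssim n^{-1/2-2c}b$. Lemma 13(d) and (2) give $\|Pm_t\|_\infty\lesssim a$.

Lemma 7 gives $|y_t|\lesssim a\Gamma_t$, so $\|m_t\|_\infty\lesssim a+a\Gamma_t/\sqrt n\lesssim an^{c/2}$. Neither stopping condition can hold, so $\tau>t_0$. The lower bound in Lemma 7 now determines $g_{t_0}$. The remaining claims follow from $m_{t_0}=y_{t_0}u+\tilde O(a)$, Lemma 13(c), and $\operatorname{artanh}y=y+O(|y|^3)$. ∎

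### 5.2 Amplifying the signal

Lemma 15 controls most coordinates. To reach the threshold (1), we must control all of them, including vertices with unusually weak evidence for their planted sign. We compare the run with a curve determined by $J$.

Define $F(h)=\tanh h\big/\overline{\tanh h}$, and let $H$ solve
$$H'(g)=JF(H(g))/r,\qquad H(a)=a\mathbf 1. \tag{12}$$
Fix a constant $G\ge1$. For $0<g\le2G$, let
$$\mathcal R_g=\{h:\|h-g\mathbf 1\|_2\le\eta_0g\sqrt n\},\qquad\eta_0=\tanh(2G)/(4G).$$
On $\mathcal R_g$ we have $\eta_0g\le\overline{\tanh h}\le2g$ and $\|F(h)\|_2=O(\sqrt n)$.

For $h,\tilde h\in\mathcal R_g$, write $\tanh h-\tanh\tilde h=\Lambda(h-\tilde h)$, with $\Lambda$ diagonal and entries in $[0,1]$ given by the mean value theorem. Its trace is $\Omega(n)$, since $|h_i|,|\tilde h_i|\le8G$ for at least half of the indices. Direct calculation gives
$$F(h)-F(\tilde h)=\frac{(\mathrm{Id}-F(\tilde h)\mathbf 1^\top/n)\,\Lambda(h-\tilde h)}{\overline{\tanh h}},\qquad\text{so}\quad\|F(h)-F(\tilde h)\|_2=O(\|h-\tilde h\|_2/g). \tag{13}$$
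The difference $F(h)-F(\tilde h)$ has average zero. Hence (8) yields
$$\frac Jr\big(F(h)-F(\tilde h)\big)=\frac{(L-W\Lambda)(h-\tilde h)}{\overline{\tanh h}},\qquad L=B\Lambda+(W-B)F(\tilde h)\mathbf 1^\top\Lambda/n. \tag{14}$$
If $\|F(\tilde h)-\mathbf 1\|_2=O(\varrho\sqrt n)$, then $\|L\|_2=O(\varrho)$, because $W\mathbf 1=0$. If $\|F(\tilde h)\|_\infty=O(1)$, then $\|L\|_\infty=O(1)$. Lemma 18 in the Appendix bounds the solutions of linear equations of this form.

**Lemma 16.** There are constants $0<c_1\le1\le C_1$, independent of $G$, such that w.h.p. (12) has a solution on $[a,2G]$ with
$$\|H(g)-g\mathbf 1\|_2=O(\varrho g\sqrt n),\qquad c_1\le H_i'(g)\le C_1\quad\text{for all }i.$$

*Proof.* **Step 1: The Euclidean bound.** Put $w=H-g\mathbf 1$. While $H\in\mathcal R_g$, equation (14) with $\tilde h=g\mathbf 1$ gives
$$w'=B\mathbf 1+(L-W\Lambda)w\big/\overline{\tanh H}.$$
The terms involving $B\mathbf 1$ and $L$ have norm $O(\varrho\sqrt n)$. Lemma 18(a) gives $\|w\|_2=O(\varrho g\sqrt n)$. So $H$ never leaves $\mathcal R_g$, and it exists on the whole interval. By (13), $\|F(H)-\mathbf 1\|_2=O(\varrho\sqrt n)$. This step uses only $\|B\|_2\le\varrho$.

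**Step 2: Leaving out a vertex.** Obtain $J^{(i)}$ by deleting the edges at $i$. Define $B^{(i)}$ and $H^{(i)}$ from it by (8) and (12). Since $\|J-J^{(i)}\|_2\le\sqrt\Delta$, we may enlarge $\varrho$ so that w.h.p. all $\|B^{(i)}\|_2\le\varrho$. Step 1 then applies to each $H^{(i)}$.

Choose constants $c_1\le\min\{1,c_0\ln n/(2r)\}$ and $C_1\ge\max\{1,2\Delta/r\}$, and put $K=C_1/c_1$. Condition on $J^{(i)}$ with $\|B^{(i)}\|_2\le\varrho$. The sum over the neighbours of $i$,
$$\sum_{j\sim i}\min\{K,\,|F_j(H^{(i)}(g))-1|\}, \tag{15}$$
is then a sum of independent variables in $[0,K]$. Its mean is $O(p\varrho n)=O(\sqrt{\log n})$. By Chernoff's bound, it exceeds $(c_0/5)\ln n$ with probability $n^{-\omega(1)}$.

The sum is Lipschitz in $g$ with a polynomial constant. A union bound over $i$ and a polynomial grid shows that w.h.p. (15) is at most $(c_0/4)\ln n$ for all $i$ and $g$.

**Step 3: A continuity argument.** Suppose that $\|F(H)-\mathbf 1\|_\infty\le K$ on $[a,g]$, as is true at $a$. The difference $w=H-H^{(i)}$ satisfies
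$$w'=(J-J^{(i)})F(H)/r+J^{(i)}\big(F(H)-F(H^{(i)})\big)/r.$$
The first term has Euclidean norm $O(1)$. Apply (14) for $J^{(i)}$ to the second. Lemma 18(a) gives
$$\|w(g)\|_2\le O(g)+O(\varrho g)\sup_{g'\le g}\|w(g')\|_2/g'.$$
The same holds at all earlier points, so $\|w(g)\|_2=O(g)$. By (13), $\|F(H)-F(H^{(i)})\|_2=O(1)$. With Step 2 and the Cauchy–Schwarz inequality,
$$\sum_{j\sim i}|F_j(H)-1|\le(c_0/4)\ln n+O(\sqrt\Delta)\le(c_0/2)\ln n.$$
The $i$-th row sum of $J$ lies in $[c_0\ln n,\Delta]$. Hence $c_1\le H_i'\le C_1$ on $[a,g]$, and $c_1g\le H_i\le C_1g$.

It follows that $0<F_i(H)\le\tanh(C_1g)/\tanh(c_1g)\le K$. The assumed inequality is therefore strict, and by continuity it holds on all of $[a,2G]$. ∎

*Proof of Theorem 12.* Take $\eta$ from Lemma 9, and choose $G$ with $\tanh(c_1G-1)\ge1-\eta$. We work on the high-probability events of Lemmas 8, 13, 15 and 16. The first phase lasts $t_0=O(\sqrt{n\log n})$ generations.

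**Step 1: The clock.** For $t\ge t_0$, put $g_{t+1}=g_t+\kappa_tr\bar m_t$. Let $t_1$ be the first time at which
$$g_t\ge G,\qquad\text{or}\qquad h_t\notin\mathcal R_{g_t},\qquad\text{or}\qquad\|h_t\|_\infty>2C_1G+1.$$
Before $t_1$, we have $g_{t+1}=(1+\Theta(\kappa_tr))g_t$ and $\sigma_t=O(\sqrt{n\log n}+g_t\sqrt n\log n)$. The doubling argument in Theorem 10 gives
$$t_1=O(\sqrt{n\log n}),\qquad\sum_{s=t_0}^{t_1-1}\kappa_sr=O(\log n),\qquad g_{t_1}\le2G.$$

**Step 2: Following the curve.** By definition, $\kappa_tJm_t=(g_{t+1}-g_t)JF(h_t)/r$. Lemma 8 thus describes a perturbed Euler scheme for (12). Lemma 16 implies $\|F(H)\|_\infty=O(1)$ and $\|H''(g)\|_\infty=O(1/g)$. So the local discretisation errors up to time $t$ sum to $\tilde O(n^{-1/2}g_t)$.

Put $w_t=h_t-H(g_t)$. For $t\le t_1$, equation (14) with $\tilde h=H(g_s)$ gives
$$w_t=e_t+\sum_{s=t_0}^{t-1}\kappa_sr(L_s-W\Lambda_s)w_s,\qquad\|e_t\|_\infty\lesssim g_{t_0}+n^{-\delta}\Big(g_t+\max_{s<t}\|w_s\|_\infty\Big),$$
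where $\|L_s\|_2=O(\varrho)$ and $\|L_s\|_\infty=O(1)$. Apply Lemma 18(b) and absorb the last term. This yields
$$\|h_t-H(g_t)\|_\infty\lesssim g_{t_0}+n^{-\delta}g_t\le n^{-\Omega(1)}. \tag{16}$$
The third stopping condition therefore fails at $t_1$.

**Step 3: Staying aligned.** By (16), $\|h_t\|_\infty\lesssim g_t$. Since $g_{t_0}=an^{c/2+o(1)}$, the error in Lemma 8 satisfies $\|Z_t\|_\infty=o(g_t)$. Now put $w_t=h_t-g_t\mathbf 1$ and use (14) with $\tilde h=g_s\mathbf 1$:
$$w_t=w_{t_0}+Z_t+(g_t-g_{t_0})B\mathbf 1+\sum_{s=t_0}^{t-1}\kappa_sr(L_s-W\Lambda_s)w_s.$$
For $s<t_1$ we have $\kappa_sr\|L_sw_s\|_2=O(\varrho\sqrt n\,(g_{s+1}-g_s))$. Lemmas 15 and 18(a) give $\|w_t\|_2=o(g_t\sqrt n)$ for $t\le t_1$. The second stopping condition fails too.

**Step 4: Finishing.** We conclude that $g_{t_1}\ge G$. By (16) and Lemma 16, every entry of $h_{t_1}$ is at least $c_1G-1$. Lemma 9 shows that w.h.p. an optimum is sampled within $O(\sqrt n)$ further generations. Each generation costs $\lambda$ evaluations. ∎

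## 6 Conclusion

The UMDA solves planted Max-Cut and planted spin glasses everywhere above the recovery threshold. Its population size and runtime are within a factor $n^{\delta+o(1)}$ of those in the large-population OneMax bound of [7, 32]. Although it stores no dependencies, selection applies the interaction matrix to its marginals in every generation. Genetic drift is essential here, since with an infinite population the model would never leave its starting point.

Our bounds hold with high probability and do not control the expected runtime. The lower bound for the (1+1) EA concerns constructed expanders, and its behaviour on the planted instances is not determined here. It also remains open whether $n^\delta$ can be replaced by a polylogarithmic factor, and how well the UMDA approximates planted solutions at constant degree.

## A Appendix

**Lemma 17.** Assume (A1) and $\|m\|_\infty\le1-\eta$ for a constant $\eta>0$. For $|S|\le\sqrt n$ and $|\xi|\le\pi$,
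$$\big|\mathbb E[e^{\mathrm i\xi f}\mid(x_j)_{j\in S}]\big|\le\exp(-\Omega(n\xi^2/\Delta^4)).$$

*Proof.* Greedily choose a set $V$ of $\Omega(n/\Delta^2)$ vertices of odd degree, at distance at least three from each other and at least two from $S$. Given all coordinates outside $V$, the function $f$ is a constant plus $\frac12\sum_{i\in V}x_i(Jx)_i$. The fields $(Jx)_i$, $i\in V$, are independent of each other and of the coordinates in $S$. Hence the left side is at most
$$\prod_{i\in V}\mathbb E\sqrt{1-(1-m_i^2)\sin^2(\xi(Jx)_i/2)}.$$
Given all neighbours of $i$ but one, $(Jx)_i$ takes two values $k\pm1$, each with probability at least $\eta/2$. Here $k$ is even and $|k|<\Delta$.

Let $s$ be the larger of $|\sin(\xi(k\pm1)/2)|$. Since $|\sin|$ is subadditive, $|\sin\xi|\le2s$. Writing $\xi/2=\xi(k+1)/2-(k/2)\xi$ then gives $|\sin(\xi/2)|\le\Delta s$. So every factor is at most $1-\Omega(\xi^2/\Delta^2)$. ∎

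For $\varrho=o(1)$ and every constant $C$,
$$\sum_{j\ge0}\Big(C^j+\frac{(C\ln n)^j}{j!}\Big)\min\{1,\sqrt n\varrho^j\}\lesssim1. \tag{17}$$
Indeed, for each fixed $\eta\in(0,1)$ the minimum is at most $n^{\eta/2}\varrho^{\eta j}$, so the sum is at most $n^{\eta/2+o(1)}$.

**Lemma 18.** Let $W$ be as in Section 5. Let $\Lambda_s$ be diagonal matrices with entries in $[0,1]$ and trace $\Omega(n)$, and let $0\le\vartheta_s=o(1)$.

(a) If $w_t=e_t-\sum_{s<t}\vartheta_sW\Lambda_sw_s$ for all $t$, then $\|w_t\|=O(\max_{s\le t}\|e_s\|)$ in both the $2$-norm and the $\infty$-norm. The same holds with an integral in place of the sum, for any bounded rate $\vartheta_s\ge0$.

(b) Suppose that $\sum_s\vartheta_s=O(\log n)$, $\|L_s\|_\infty=O(1)$ and $\|L_s\|_2=O(\varrho)$ with $\varrho=o(1)$. If $w_t=e_t+\sum_{s<t}\vartheta_s(L_s-W\Lambda_s)w_s$ for all $t$, then $\|w_t\|_\infty\lesssim\max_{s\le t}\|e_s\|_\infty$.

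*Proof.* (a) Assume $W\ne0$. Then $w_t=e_t+k_tz$ for scalars $k_t$ starting at zero, and
$$k_{t+1}-k_t=-\frac{\vartheta_t\operatorname{tr}\Lambda_t}{(1-2\varepsilon)n}\Big(k_t+\frac{\langle z,\Lambda_te_t\rangle}{\operatorname{tr}\Lambda_t}\Big).$$
So $k_{t+1}$ is a convex combination of $k_t$ and a number of size $O(\|e_t\|_2/\sqrt n)$. In continuous time, $k_t$ moves towards that number. In either case $|k_t|=O(\max_{s\le t}\|e_s\|_2/\sqrt n)$, which gives both bounds.

(b) Let $\mathcal S$ be the linear map $e\mapsto w$ from (a), and put $(\mathcal Lw)_t=\sum_{s<t}\vartheta_sL_sw_s$. Then $w=\sum_{j\ge0}(\mathcal S\mathcal L)^j\mathcal Se$. Estimate the $j$-th term in each of the two norms, using
$$\sum_{s_1<\dots<s_j}\vartheta_{s_1}\cdots\vartheta_{s_j}\le\Big(\sum_s\vartheta_s\Big)^j\Big/j!.$$
For a constant $C$, its $\infty$-norm at time $t$ is at most
$$C\,\frac{(C\ln n)^j}{j!}\min\{1,\sqrt n\varrho^j\}\max_{s\le t}\|e_s\|_\infty.$$
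Now apply (17). ∎

*Proof of Lemma 13.* (a) Chernoff's bound gives the claims on $\Delta$ and $M$. Both $\mathbb E(-1)^{D_{ii}}$ and $\mathbb E(-1)^{D_{ii}+D_{jj}}$, for $i\ne j$, tend to zero. By Chebyshev's inequality, w.h.p. $(1/2+o(1))n$ degrees are odd.

In both models, the row sum $r_i$ satisfies, for fixed $s>0$,
$$\mathbb Ee^{-sr_i}\le n^{-\alpha(1-(1-\varepsilon)e^{-s}-\varepsilon e^s)+o(1)}.$$
The supremum over $s$ of the bracket is $(\sqrt{1-\varepsilon}-\sqrt\varepsilon)^2$. By (1), some $s$ makes the right side $n^{-1-\Omega(1)}$. Markov's inequality and a union bound give $\min_ir_i\ge c_0\ln n$ w.h.p. for small $c_0$.

(b) Off the diagonal, $\mathbb EJ/r=\mathbf 1\mathbf 1^\top/n-W$, and the diagonal discrepancy is $O(1/n)$. Apply Theorem 5 to the positive and negative edges separately. The bound on $\|B\|_\infty$ follows from $\Delta=O(r)$.

(c) By Weyl's inequality, all eigenvalues of $J$ are $O(\varrho r)$, except $\nu=(1+o(1))r$ and, if $W\ne0$, one eigenvalue $-\Theta(r)$. Since $W$ is positive semidefinite, $\nu/r\le n\bar u^2+\varrho$. This gives $\|u-\mathbf 1/\sqrt n\|_2=o(1)$.

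For an exceptional eigenvalue $\nu'$ with unit eigenvector $u'$,
$$\big((\nu'/r)\,\mathrm{Id}-B\big)u'=(\mathbf 1\mathbf 1^\top/n-W)u'.$$
The right side has $\infty$-norm $O(n^{-1/2})$. By (b), $\|B^j\|_\infty\le C^j\min\{1,\sqrt n\varrho^j\}$ for a constant $C$. The Neumann series and (17) give $\|u'\|_\infty\lesssim n^{-1/2}$.

(d) Let $P'$ project onto the orthogonal complement of the exceptional eigenvectors. By the proof of (c), $\|P'\|_\infty\lesssim1$. Hence $\|(J/r)^jP'\|_\infty\lesssim C^j\min\{1,\sqrt n\varrho^j\}$. Since $l\kappa_*r=O(\log n)$, the binomial expansion and (17) give $\|Q^lP'\|_\infty\lesssim1$. The negative exceptional eigenvalue, if present, adds $(1+\kappa_*\nu')^lu'u'^\top$, whose $\infty$-norm is also $\tilde O(1)$.

(e) We have $f(\mathbf 1)-f(x)=\frac14x^\top(\operatorname{diag}(r_i)-J)x$. This matrix annihilates $\mathbf 1$. On $\mathbf 1^\perp$ its eigenvalues are at least $c_0\ln n-\varrho r>0$. This is the usual dual certificate, as in [14]. ∎
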